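\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,a4wide}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{{\rm E}}
\newcommand{\trans}{{\sf T}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\tn}[1]{{\left|\!\left|\!\left| #1 \right|\!\right|\!\right|}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Deterministic Equivalents for Echo State Networks]{A Short Proof of the Deterministic Equivalents for Linear Echo State Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

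\begin{abstract}
This article gives a short, self-contained proof of the deterministic equivalents found by Couillet, Wainrib, Sevi and Tiomoko Ali for the resolvents of a noisy linear echo-state network. The noise is gradually switched on while its deterministic counterpart is switched off, and one fourth moment is differentiated along the way. Gr\"onwall's lemma then concludes. No concentration inequality, stability analysis or free probability is needed. The same estimate gives the second order equivalent, and an error of order $T^{-1/2}$ in both cases, where $T$ is the training duration.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

An echo-state network (ESN) feeds a time series to a fixed recurrent reservoir and learns only a linear readout of the reservoir states. Its performance is therefore a function of the $n\times T$ matrix $X$ which stores the states of the $n$ nodes over $T$ time steps. For linear reservoirs with internal Gaussian noise, \citet{COU16} obtained deterministic equivalents for the resolvents of $\frac1TXX^\trans$ and $\frac1TX^\trans X$. This is their Theorem~1, on which the rest of their study depends. The difficulty is that $X$ is not centered and that its columns are dependent, with a non-separable covariance.

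The original argument expands four terms entry by entry using Gaussian integration by parts, decouples them with the Nash--Poincar\'e inequality, starts again for the second resolvent, and compares Toeplitz with circulant matrices. Several of these steps are only outlined. Complete proofs along these lines have three parts: an approximate fixed-point equation for the expected resolvent, a concentration estimate, and a stability argument showing that an approximate solution is close to an exact one. This scheme is found, for various models, in \citet{HAA05}, \citet{HAC07}, \citet{AJA19} and \citet{LAT23}, and most recently in \citet{DEI26}, whose model includes centered moving averages of finite order.

The quickest alternative we know is to quote Theorem~2.8 of \citet{BAN23}, which compares the expected resolvent of a general Gaussian matrix with that of a free semicircular model (see \citealp{BAN26}, for a recent approach to the related norm bounds). The work then lies in that theorem, which is proved by tensoring with auxiliary Wigner matrices, estimating crossings and invoking asymptotic freeness. One must still add concentration and the Dyson equation of the free model, and remove from that equation a small term caused by the noise being real.

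\medskip

In the present article all these steps are replaced by one computation. We take an \emph{exact} solution of the fixed-point equations and join the deterministic equivalent to the random resolvent by an explicit path. The error is zero at the start of the path. In a suitable norm, which measures bias and fluctuations together, its growth is controlled by the error itself, up to a term of order $T^{-1/2}$. Besides linear algebra and H\"older's inequality, the proof uses one Gaussian integration by parts, the lemmas of Gr\"onwall and Borel--Cantelli, and Brouwer's theorem for the existence of a solution.

\medskip

The ingredients have a history, which we wish to make clear. Our path is a characteristic of the transport equation of \citet{PAS72}. The closest earlier work is that of \citet{SOO19}, who prove a local semicircle law by following random scalar characteristics. They use stochastic calculus, stopping times and a discretization, and finish with the stability of the scalar equation. Deterministic characteristics are used for correlated and deformed matrices by \citet{ERD24} and \citet{CIP26}, where they carry a separately proved global law down to small scales. Interpolating from a system tuned to a fixed point, and closing a differential inequality on the error, is also the idea of Lata\l a's argument for Guerra's interpolation in spin glasses \citep[Section~1.4]{TAL11}. Gr\"onwall's lemma is applied to moments of bilinear forms, uniformly in the test vectors, in the comparison argument of \citet{KNO17}. Our contribution is to observe that, for the ESN covariance, the estimate along a characteristic closes by itself from zero noise onwards, so that nothing else is required.

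\medskip

The outcomes are the following:
\begin{enumerate}
\item a complete proof of Theorem~1 of \citet{COU16}, with an error bound $O(T^{-1/2})$ and for an arbitrary mean matrix;
\item a proof of their second order result, Theorem~2, by the same lemma applied to a matrix of twice the size;
\item existence and uniqueness for the two systems of equations involved;
\item a weaker sufficient condition on the connectivity matrix.
\end{enumerate}

\medskip

Section~\ref{sec:results} describes the model and states the two theorems. Section~\ref{sec:applications} draws some consequences, and Section~\ref{sec:conclusion} discusses the limits of the method. The proofs are in the appendices. Appendix~\ref{app:1} contains the entire proof of the main theorem.

\medskip

{\it Notations:} We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle D,F\rangle=\tr (D^\trans F)$, $\|F\|_{\rm F}^2=\langle F,F\rangle$, $q^+=\max(q,0)$, and $\preceq$ for the order on symmetric matrices. For a random variable $\zeta$ and a random matrix $F$, we set
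\begin{align*}
\|\zeta\|_4\equiv(\EE \zeta^4)^{1/4},\qquad \tn{F}\equiv\sup_{\|a\|=\|b\|=1}\|a^\trans Fb\|_4,
\end{align*}
where $a,b$ are deterministic. The norm $\tn{\cdot}$ does not increase on passing to a submatrix, and equals $\|\cdot\|$ on deterministic matrices. For sequences of matrices whose smaller dimension is $d$, the relation $F\leftrightarrow F'$ means that $a^\trans(F-F')b$ and $\frac1d\langle D,F-F'\rangle$ tend to zero almost surely whenever $a,b,D$ are deterministic sequences of bounded norm.

\section{Main Results}
\label{sec:results}

The state of the network obeys
\begin{align*}
x_{j+1}=Wx_j+mu_{j+1}+\eta\varepsilon_{j+1},\qquad j\in\ZZ.
\end{align*}
Here $W\in\RR^{n\times n}$, $m\in\RR^n$ and the inputs $u_j\in\RR$ are deterministic, $\eta>0$ is fixed, and the $\varepsilon_j$ are independent $\mathcal N(0,I_n)$ vectors. As in \citet{COU16}, the matrix of states over the training window is $X=\sqrt T(A+Z)\in\RR^{n\times T}$, where $A$ and $Z$ have columns
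\begin{align}
\label{eq:model}
A_j=\frac1{\sqrt T}\sum_{k=0}^{T-1}W^kmu_{j-k},\qquad Z_j=\frac{\eta}{\sqrt T}\sum_{k\geq0}W^k\varepsilon_{j-k},\qquad 0\leq j<T.
\end{align}
Nothing below changes if the sum defining $A_j$ runs over all $k\geq 0$, provided it converges. We let $n\to\infty$ under the following conditions, in which $\sigma$, $c$ and $\alpha$ do not depend on $n$.

\begin{assumption}[Spectral Norm]
\label{ass:W}
$\|W\|\leq\sigma<1$.
\end{assumption}

\begin{assumption}[Growth Rates]
\label{ass:rmt}
{\rm (1)} $n/T\leq c$; \ {\rm (2)} $\|A\|\leq\alpha$.
\end{assumption}

These are the hypotheses of the original article. The first is written there as $\|W\|<1$. It has to be read uniformly in $n$, since the theorem is otherwise false (see Remark~\ref{rem:counter}).

\subsection{Training Performance}

For $\gamma>0$, define
\begin{align*}
Q_\gamma\equiv\Big(\frac1TXX^\trans+\gamma I_n\Big)^{-1},\qquad \tilde Q_\gamma\equiv\Big(\frac1TX^\trans X+\gamma I_T\Big)^{-1}.
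\end{align*}
Given a target $r\in\RR^T$, the cost $\frac1T\|r-X^\trans\omega\|^2+\gamma\|\omega\|^2$ is minimized by the readout $\omega_\gamma=\frac1TQ_\gamma Xr$, and its minimum is $\frac\gamma Tr^\trans\tilde Q_\gamma r$. Training is thus described by bilinear forms of the resolvents. To approximate them, introduce for $q\in\ZZ$ the $T\times T$ shift matrix $[J^q]_{ij}\equiv\delta_{i+q,j}$ and the autocovariance
\begin{align*}
S_q\equiv\sum_{k\geq0}W^{k+(-q)^+}(W^{k+q^+})^\trans=S_{-q}^\trans .
\end{align*}
Note that $J^q=0$ for $|q|\geq T$.

\begin{theorem}[Deterministic Equivalent]
\label{th:1}
Let Assumptions~\ref{ass:W} and \ref{ass:rmt}(1) hold, let $\gamma>0$, and let $A\in\RR^{n\times T}$ be any deterministic matrix. The system
\begin{align}
\label{eq:R}
R_\gamma=\Big\{\frac1T\tr(S_{i-j}\bar Q_\gamma)\Big\}_{i,j=1}^T,\qquad
\tilde R_\gamma=\sum_{q\in\ZZ}\frac1T\tr(J^q\bar{\tilde Q}_\gamma)S_q,
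\end{align}
in which
\begin{equation}
\label{eq:Qbar}
\begin{aligned}
\bar Q_\gamma&\equiv\frac1\gamma\Big(I_n+\eta^2\tilde R_\gamma+\frac1\gamma A(I_T+\eta^2R_\gamma)^{-1}A^\trans\Big)^{-1},\\
\bar{\tilde Q}_\gamma&\equiv\frac1\gamma\Big(I_T+\eta^2R_\gamma+\frac1\gamma A^\trans(I_n+\eta^2\tilde R_\gamma)^{-1}A\Big)^{-1},
\end{aligned}
\end{equation}
has a solution with $R_\gamma,\tilde R_\gamma$ symmetric nonnegative definite. For any such solution,
\begin{align}
\label{eq:rate}
\tn{Q_\gamma-\bar Q_\gamma}+\tn{\tilde Q_\gamma-\bar{\tilde Q}_\gamma}\leq\frac{C}{\sqrt T},
\end{align}
where $C$ depends only on $\gamma,\eta,\sigma,c$. In particular, $Q_\gamma\leftrightarrow\bar Q_\gamma$ and $\tilde Q_\gamma\leftrightarrow\bar{\tilde Q}_\gamma$.
\end{theorem}

The nonnegative definite solution is in fact unique. The proof does not use this, and Remark~\ref{rem:unique} obtains it as a by-product.

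\subsection{Test Performance}

Let $\hat X=\hat T^{1/2}(\hat A+\hat Z)$ come from an independent run of duration $\hat T$, with target $\hat r$. Averaged over $\hat Z$, the error $\hat T^{-1}\|\hat r-\hat X^\trans\omega_\gamma\|^2$ equals
\begin{align*}
\hat T^{-1}\|\hat r\|^2-2\hat T^{-1/2}\,\hat r^\trans\hat A^\trans\omega_\gamma+\omega_\gamma^\trans B\omega_\gamma,\qquad B=\hat A\hat A^\trans+\eta^2S_0.
\end{align*}
The last two terms are bilinear forms of the matrices treated next.

\begin{theorem}[Second Order Deterministic Equivalent]
\label{th:2}
Let Assumptions~\ref{ass:W}--\ref{ass:rmt} hold, with $A$ as in \eqref{eq:model}. Let $\gamma>0$ and let $B\in\RR^{n\times n}$ be deterministic, symmetric and of bounded norm. With the notations of Theorem~\ref{th:1}, the system
\begin{equation}
\label{eq:G}
\begin{aligned}
G^{[B]}_\gamma&=\Big\{\frac1T\tr\big(S_{i-j}\bar Q_\gamma[B+\tilde G^{[B]}_\gamma]\bar Q_\gamma\big)\Big\}_{i,j=1}^T,\\
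\tilde G^{[B]}_\gamma&=\eta^4\gamma^2\sum_{q\in\ZZ}\frac1T\tr\big(J^q\bar{\tilde Q}_\gamma G^{[B]}_\gamma\bar{\tilde Q}_\gamma\big)S_q
\end{aligned}
\end{equation}
has a unique solution in symmetric matrices. Letting $P_\gamma\equiv\bar Q_\gamma A(I_T+\eta^2R_\gamma)^{-1}$, we have
\begin{align*}
\frac1{\sqrt T}Q_\gamma X&\leftrightarrow P_\gamma,\\
\frac1TX^\trans Q_\gamma BQ_\gamma X&\leftrightarrow\eta^2\gamma^2\bar{\tilde Q}_\gamma G^{[B]}_\gamma\bar{\tilde Q}_\gamma+P_\gamma^\trans[B+\tilde G^{[B]}_\gamma]P_\gamma .
\end{align*}
In each line, the two sides differ by $O(T^{-1/2})$ in the norm $\tn{\cdot}$.
\end{theorem}

\section{Applications}
\label{sec:applications}

\subsection{Input-independent equations}

It is remarked in \citet{COU16} that the input may be dropped from the equations for $R_\gamma$ and $\tilde R_\gamma$. Our estimate accepts approximate solutions as readily as exact ones, and so gives this statement with a rate. The proof is in Appendix~\ref{app:3}.

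\begin{corollary}[Removing the input]
\label{cor:input}
Let Assumptions~\ref{ass:W}--\ref{ass:rmt} hold, with $A$ as in \eqref{eq:model}. Then \eqref{eq:rate} remains true, with $C$ depending also on $\alpha$, when \eqref{eq:Qbar} is evaluated at the pair $(R_\gamma,\tilde R_\gamma)$ that Theorem~\ref{th:1} provides for $A=0$.
\end{corollary}

\subsection{Other connectivity matrices}

The proof of Theorem~\ref{th:1} uses Assumption~\ref{ass:W} only to bound $\sum_q\|S_q\|$, which is at most $(\sum_{k\geq0}\|W^k\|)^2$. The theorem therefore holds whenever $\sup_n\sum_{k}\|W^k\|<\infty$. This allows for non-normal matrices with $\|W\|>1$. Some uniformity in $n$ is needed, however.

\begin{remark}[A single slow node]
\label{rem:counter}
Take $n=T$, $A=0$, $\eta=\gamma=1$ and $W=\diag(e^{-1/T},0,\ldots,0)$, so that $\|W\|<1$ for every $n$. The first row $z^\trans$ of $Z$ has the law of $\{\tau_T\,\xi(j/T)\}_{j=0}^{T-1}$, where $\tau_T^2\to\frac12$ and $\xi$ is the Ornstein--Uhlenbeck process with covariance $e^{-|s-t|}$. In particular $\|z\|\to\infty$ in probability. Let $\tilde Q'$ be the $T\times T$ resolvent built from the other rows. It is independent of $z$, and Theorem~\ref{th:1} with $W=0$ gives $\tn{\tilde Q'-\mu_TI_T}\to0$ for some $\mu_T\in[\frac12,1]$. For $a=T^{-1/2}(1,\ldots,1)^\trans$, it follows that
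\begin{align*}
a^\trans\tilde Q_1a=a^\trans\tilde Q'a-\frac{(a^\trans\tilde Q'z)^2}{1+z^\trans\tilde Q'z}=\mu_T\Big(1-\frac{(a^\trans z)^2}{\|z\|^2}\Big)+o(1)
\end{align*}
in probability. The last ratio converges in law to $(\int_0^1\xi)^2/\int_0^1\xi^2$. This variable is not constant, because the law of $\xi$ has full support in $C[0,1]$. Hence $\tilde Q_1$ has no deterministic equivalent.
\end{remark}

\section{Concluding Remarks}
\label{sec:conclusion}

The memory of the network enters the proof of Theorem~\ref{th:1} through the single number $\sum_q\|S_q\|$. The Toeplitz structure of $R_\gamma$, the exponential decay of its entries and the norm of $X$ play no role. The proof thus applies unchanged to any centered stationary Gaussian noise for which this number stays bounded.

The price of this brevity is a constant that grows exponentially with $\eta^2/\gamma$. This is harmless for the two theorems, in which $\gamma$ and $\eta$ are fixed, but the argument does not give a local law. \citet{COU16} go on to let $\gamma\downarrow0$ in order to treat the unregularized readout. That exchange of limits is a separate question, which we have not addressed.

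\appendix

\section{Proof of Theorem~\ref{th:1}}
\label{app:1}

We first prove the interpolation estimate and then apply it to the network.

\begin{lemma}[Interpolation]
\label{lem:main}
Let $K$ be a centered Gaussian skew-symmetric $d\times d$ matrix and $\cS$ a linear map on $\RR^{d\times d}$. Suppose that, for some $\beta>0$ and $T\geq1$,
\begin{enumerate}
\item[(a)] $\|\EE[KFK]+\cS(F)\|\leq\beta\|F\|/T$ for every deterministic matrix $F$;
\item[(b)] $\EE[(a^\trans Kb)^2]\leq\beta/T$ for all deterministic unit vectors $a,b$;
\item[(c)] $(\EE\|\cS(F)\|^4)^{1/4}\leq\beta\tn{F}$ for every bounded random matrix $F$.
\end{enumerate}
Let $L,\Sigma$ be deterministic matrices such that the symmetric parts of $L$ and $L+\Sigma$ are $\succeq\frac12I_d$, and let $\bar H=(L+\Sigma)^{-1}$. Then, for a constant $C$ depending only on $\beta$,
\begin{align*}
\tn{(L+K)^{-1}-\bar H}\leq C\delta,\qquad\delta\equiv T^{-1/2}+\|\Sigma-\cS(\bar H)\|.
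\end{align*}
\end{lemma}

\begin{proof}
Write $K=\sum_{i=1}^Ng_iK_i$, with $g\sim\mathcal N(0,I_N)$ and $K_i$ deterministic and skew-symmetric. For $t\in[0,1]$ and $y\in\RR^N$, set
\begin{align*}
H(t,y)\equiv\Big(L+(1-t)\Sigma+\sum_iy_iK_i\Big)^{-1},\qquad \nu(t)\equiv\tn{H(t,\sqrt tg)-\bar H}.
\end{align*}
The matrix being inverted has symmetric part $\succeq\frac12I_d$. Hence $\|H\|\leq2$, each derivative of $H$ is bounded, and $\nu$ is continuous. We have $H(0,0)=\bar H$, and we must bound $\nu(1)$.

Let $\partial_i=\partial/\partial y_i$ and $\cD=\partial_t+\frac12\sum_i\partial_i^2$. Since $\partial_tH=H\Sigma H$ and $\partial_iH=-HK_iH$,
\begin{align*}
\cD H&=H\Big(\Sigma+\sum_iK_iHK_i\Big)H\\
&=H\Big(\big[\Sigma-\cS(\bar H)\big]+\Big[\cS(H)+\sum_iK_iHK_i\Big]-\cS(H-\bar H)\Big)H.
\end{align*}
Fix unit vectors $a,b$ and let $f=a^\trans(H-\bar H)b$. At each fixed point $(t,y)$, apply (a) to the matrix $H$, and (b) to the normalized vectors $H^\trans a$ and $Hb$. This gives
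\begin{align}
\label{eq:pointwise}
|\cD f|\leq C\delta+4\|\cS(H-\bar H)\|,\qquad \sum_i(\partial_if)^2=\sum_i(a^\trans HK_iHb)^2\leq 16\beta\delta^2.
\end{align}

For $\phi$ bounded with bounded derivatives, Gaussian integration by parts shows that $\frac{d}{dt}\EE[\phi(t,\sqrt tg)]=\EE[(\cD\phi)(t,\sqrt tg)]$ for $t>0$. We take $\phi=f^4$, for which $\phi(0,0)=0$ and
\begin{align*}
\cD\phi=4f^3\,\cD f+6f^2\sum_i(\partial_if)^2.
\end{align*}
At the random point $(s,\sqrt sg)$, we have $\|f\|_4\leq\nu(s)$, and the $L^4$ norm of $\|\cS(H-\bar H)\|$ is at most $\beta\nu(s)$ by (c). Thus \eqref{eq:pointwise} and H\"older's inequality yield
\begin{align*}
\EE[f(t,\sqrt tg)^4]\leq C\int_0^t\big(\nu(s)^3(\delta+\nu(s))+\nu(s)^2\delta^2\big)\,ds\leq C'\int_0^t\big(\nu(s)^4+\delta^4\big)\,ds.
\end{align*}
The supremum of the left-hand side over $a,b$ is $\nu(t)^4$. By Gr\"onwall's lemma, $\nu(1)^4\leq(e^{C'}-1)\delta^4$.
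\end{proof}

\subsection*{Linearization}
Replacing $(A,\eta,\gamma)$ by $(A/\sqrt\gamma,\eta/\sqrt\gamma,1)$ multiplies both resolvents by $\gamma$. It preserves \eqref{eq:R}--\eqref{eq:Qbar} if the four matrices defined there are also multiplied by $\gamma$. We may thus take $\gamma=1$ and drop the index $\gamma$. We use a skew-symmetric form of Girko's linearization, with blocks of sizes $n$ and $T$:
\begin{align*}
L=\begin{pmatrix}I_n&A\\-A^\trans&I_T\end{pmatrix},\qquad
K=\begin{pmatrix}0&Z\\-Z^\trans&0\end{pmatrix},\qquad
\Sigma=\eta^2\begin{pmatrix}\tilde R&0\\0&R\end{pmatrix}.
\end{align*}
For the moment $R,\tilde R\succeq0$ are arbitrary, and $\bar Q,\bar{\tilde Q}$ are given by \eqref{eq:Qbar}. The symmetric parts of $L$ and $L+\Sigma$ are $\succeq I$. With $Y=A+Z$ and $P=\bar QA(I_T+\eta^2R)^{-1}$, block inversion gives
\begin{align}
\label{eq:blocks}
H\equiv(L+K)^{-1}=\begin{pmatrix}Q&-QY\\Y^\trans Q&\tilde Q\end{pmatrix},\qquad
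\bar H\equiv(L+\Sigma)^{-1}=\begin{pmatrix}\bar Q&-P\\P^\trans&\bar{\tilde Q}\end{pmatrix}.
\end{align}

\subsection*{The hypotheses of Lemma~\ref{lem:main}}
By \eqref{eq:model} and Assumption~\ref{ass:W},
\begin{align}
\label{eq:cov}
\EE[Z_{ki}Z_{lj}]=\frac{\eta^2}T\sum_q[S_q]_{kl}[J^q]_{ij},\qquad \|J^q\|\leq1,\qquad\eta^2\sum_q\|S_q\|\leq\kappa\equiv\frac{\eta^2}{(1-\sigma)^2}.
\end{align}
For a matrix $F$ with blocks $F_{11},F_{12},F_{21},F_{22}$, define
\begin{align}
\label{eq:S}
\cS(F)\equiv\EE\begin{pmatrix}ZF_{22}Z^\trans&0\\0&Z^\trans F_{11}Z\end{pmatrix}
=\frac{\eta^2}T\sum_q\begin{pmatrix}\langle J^q,F_{22}\rangle S_q&0\\0&\langle S_q,F_{11}\rangle J^q\end{pmatrix}.
\end{align}
Conditions (a)--(c) hold with $\beta=(2+c)\kappa$, as we now check.

(a) The diagonal blocks of $\EE[KFK]+\cS(F)$ vanish. The other two are
\begin{align*}
\EE[ZF_{21}Z]=\frac{\eta^2}T\sum_qS_qF_{21}^\trans J^q
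\end{align*}
and the transpose of $\EE[ZF_{12}^\trans Z]$. Both have norm at most $\kappa\|F\|/T$.

(b) For unit vectors, \eqref{eq:S} gives $\|\cS(ba^\trans)\|\leq\kappa/T$. Together with the bound just proved, this shows that $\EE[(a^\trans Kb)^2]=a^\trans\EE[Kba^\trans K]b\leq2\kappa/T$.

(c) If $D$ is deterministic, its singular value decomposition and the triangle inequality give
\begin{align}
\label{eq:trace}
\|\langle D,F\rangle\|_4\leq\rank(D)\,\|D\|\,\tn{F}.
\end{align}
Applying this to each term of \eqref{eq:S} bounds $(\EE\|\cS(F)\|^4)^{1/4}$ by $\kappa\frac{T+n}T\tn{F}\leq\beta\tn{F}$.

\subsection*{Conclusion}
By \eqref{eq:blocks} and \eqref{eq:S}, and since $S_{j-i}^\trans=S_{i-j}$, the system \eqref{eq:R} reads exactly
\begin{align}
\label{eq:fixed}
\Sigma=\cS\big((L+\Sigma)^{-1}\big).
\end{align}
For every block diagonal $\Sigma\succeq0$, the right-hand side is block diagonal. It is symmetric nonnegative definite by the first expression in \eqref{eq:S}, since $\bar Q,\bar{\tilde Q}\succeq0$. Its norm is at most $\beta$ by (c), since $\|\bar H\|\leq1$. It thus maps the compact convex set of block diagonal matrices $0\preceq\Sigma\preceq\beta I$ continuously into itself, and Brouwer's theorem provides a solution.

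For any nonnegative definite solution, Lemma~\ref{lem:main} applies with $\delta=T^{-1/2}$, so that
\begin{align}
\label{eq:final}
\tn{H-\bar H}\leq CT^{-1/2}.
\end{align}
The diagonal blocks give \eqref{eq:rate}. By \eqref{eq:trace}, each bilinear form and each normalized trace in the definition of $\leftrightarrow$ then has fourth moment $O(T^{-2})=O(n^{-2})$. Markov's inequality and the Borel--Cantelli lemma give almost sure convergence. This proves Theorem~\ref{th:1}. \qed

\begin{remark}[Uniqueness]
\label{rem:unique}
Uniqueness for equations such as \eqref{eq:fixed} is due to \citet{HEL07}. It also follows from Lemma~\ref{lem:main}. Fix $n,T$, take independent copies $Z^{ij}$ of $Z$, and let $Z^{(p)}=p^{-1/2}\sum_{i,j=1}^pZ^{ij}\otimes e_ie_j^\trans$, where $(e_i)$ is the canonical basis of $\RR^p$. This matrix satisfies \eqref{eq:cov} with $pn$, $pT$, $S_q\otimes I_p$, $J^q\otimes I_p$ in place of $n$, $T$, $S_q$, $J^q$. Hence (a)--(c) hold with the same $\beta$, for a map which sends $F\otimes I_p$ to $\cS(F)\otimes I_p$. Given two solutions $\Sigma_1,\Sigma_2\succeq0$ of \eqref{eq:fixed}, apply the lemma to $L\otimes I_p$ and $\Sigma_k\otimes I_p$, $k=1,2$. Both matrices $(L+\Sigma_k)^{-1}\otimes I_p$ lie within $C(pT)^{-1/2}$ of the same random matrix. Letting $p\to\infty$ gives $\Sigma_1=\Sigma_2$.
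\end{remark}

\section{Proof of Theorem~\ref{th:2}}
\label{app:2}

The rescaling of Appendix~\ref{app:1} multiplies $G^{[B]}_\gamma$ by $\gamma^2$ and leaves $\tilde G^{[B]}_\gamma$ unchanged. It multiplies both sides of the first equivalence by $\sqrt\gamma$ and both sides of the second by $\gamma$. So we again take $\gamma=1$, and write $G,\tilde G$. Constants may now depend on $\alpha$ and on the bound for $\|B\|$. As above, it suffices to prove the estimates in the norm $\tn{\cdot}$.

The first estimate is the upper right block of \eqref{eq:final}. For the second, let $B_0=\diag(B,0)$ and observe from \eqref{eq:blocks} that $-Y^\trans QBQY$ is the lower right block of $HB_0H$.

\subsection*{Solving the linear system}
Let $\Lambda=\diag(\bar Q,\bar{\tilde Q})$ and $\cL(F)=\cS(\Lambda F\Lambda)$. In terms of the symmetric matrix $V=\diag(B+\tilde G,-\eta^2G)$, the system \eqref{eq:G} is
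\begin{align}
\label{eq:V}
V+\cL(V)=B_0.
\end{align}
The map $\cL$ preserves the order $\preceq$. By \eqref{eq:Qbar} we have $I+\Sigma\preceq\Lambda^{-1}$. Since also $\Sigma\preceq\beta I$,
\begin{align*}
\cL(I+\Sigma)\preceq\cS(\Lambda)=\Sigma\preceq\rho\,(I+\Sigma),\qquad\rho\equiv\frac\beta{1+\beta}.
\end{align*}
Any symmetric $F$ lies between $\pm\|F\|(I+\Sigma)$, whence $\|\cL^k(F)\|\leq(1+\beta)\rho^k\|F\|$. Thus \eqref{eq:V} has the unique symmetric solution $V=\sum_{k\geq0}(-\cL)^k(B_0)$. It is block diagonal, and $\|V\|\leq(1+\beta)^2\|B\|$.

\subsection*{Discarding the input}
By \eqref{eq:model}, $A_j-WA_{j-1}=T^{-1/2}(u_jm-u_{j-T}W^Tm)$ for $j\geq1$. So the columns of $A-WAJ^1$ lie in the span of $A_0$, $m$ and $W^Tm$. As is usual for such displacement equations \citep{BEC17}, the singular values of $A$ must decay: Weyl's inequality gives $s_{k+3}(A)\leq s_k(WAJ^1)\leq\sigma s_k(A)$. Squaring and summing gives the first bound below, and the Cauchy--Schwarz inequality in \eqref{eq:S} gives the second:
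\begin{align}
\label{eq:frob}
\|A\|_{\rm F}^2\leq\frac{3\alpha^2}{1-\sigma^2},\qquad\|\cS(F)\|\leq\frac{\beta}{\sqrt T}\|F\|_{\rm F}.
\end{align}
Now $\|\bar H-\Lambda\|_{\rm F}=\sqrt2\|P\|_{\rm F}\leq\sqrt2\|A\|_{\rm F}$, and $\bar H$, $\Lambda$, $V$ have bounded norm. By \eqref{eq:V} and \eqref{eq:frob},
\begin{align}
\label{eq:defect}
\|B_0-V-\cS(\bar HV\bar H)\|=\|\cS(\Lambda V\Lambda-\bar HV\bar H)\|\leq CT^{-1/2}.
\end{align}

\subsection*{Doubling the dimension}
A product of two resolvents is a block of the inverse of a block triangular matrix. This is the standard device for differentiating matrix functions \citep{MAT96}. Let $\theta=(1+\|B\|+\|V\|)^{-1}$ and
\begin{align*}
L'=\begin{pmatrix}L&-\theta B_0\\0&L\end{pmatrix},\qquad
K'=\begin{pmatrix}K&0\\0&K\end{pmatrix},\qquad
\Sigma'=\begin{pmatrix}\Sigma&\theta(B_0-V)\\0&\Sigma\end{pmatrix}.
\end{align*}
Let $\cS'$ act as $\cS$ on each of the four blocks. Working block by block, we see that $(K',\cS')$ satisfies (a)--(c) with $4\beta$ in place of $\beta$. By the choice of $\theta$, the symmetric parts of $L'$ and $L'+\Sigma'$ are $\succeq\frac12I$. Moreover,
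\begin{align*}
(L'+K')^{-1}=\begin{pmatrix}H&\theta HB_0H\\0&H\end{pmatrix},\qquad
\bar H'\equiv(L'+\Sigma')^{-1}=\begin{pmatrix}\bar H&\theta\bar HV\bar H\\0&\bar H\end{pmatrix}.
\end{align*}
By \eqref{eq:fixed} and \eqref{eq:defect}, $\|\Sigma'-\cS'(\bar H')\|\leq CT^{-1/2}$. Since $\theta^{-1}$ is bounded, Lemma~\ref{lem:main} gives
\begin{align*}
\tn{HB_0H-\bar HV\bar H}\leq CT^{-1/2}.
\end{align*}
By \eqref{eq:blocks}, the lower right block of $\bar HV\bar H$ is $-P^\trans(B+\tilde G)P-\eta^2\bar{\tilde Q}G\bar{\tilde Q}$. This proves Theorem~\ref{th:2}. \qed

\section{Proof of Corollary~\ref{cor:input}}
\label{app:3}

Take $\gamma=1$, and let $\Sigma\succeq0$ solve \eqref{eq:fixed} for $A=0$, that is, $\Sigma=\cS((I+\Sigma)^{-1})$. Then
\begin{align*}
\Sigma-\cS\big((L+\Sigma)^{-1}\big)=\cS\big((I+\Sigma)^{-1}(L-I)(L+\Sigma)^{-1}\big).
\end{align*}
Since $\|L-I\|_{\rm F}=\sqrt2\|A\|_{\rm F}$, this has norm $O(T^{-1/2})$ by \eqref{eq:frob}. The result follows from Lemma~\ref{lem:main} and \eqref{eq:blocks}. \qed

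\end{document}
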